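# The query complexity of strong vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many evaluations of values and subgradients are needed to solve a strong vector equilibrium problem approximately. The feasible set is a bounded closed convex subset of a Hilbert space. The bifunction $f$ is Lipschitz and cone-convex, possibly nonsmooth, and its Minty problem is solvable. The error at $x$ is the supremum over $y$ of the distance from $f(x,y)$ to the ordering cone.

For every order unit space $Z$, the answer is exponential in the Dvoretzky dimension $k(Z)$: at relative accuracy $\varepsilon\le 1/200$ it lies between $\frac1{16}\exp(k(Z)/32)$ and $\exp(c\,k(Z)\varepsilon^{-4})$. For every infinite-dimensional Banach lattice, including $\ell^p$ and $L^p[0,1]$, no number of queries guarantees relative accuracy $1/200$. These two lower bounds hold for randomized methods and monotone problems. For an $m$-dimensional Banach lattice, polynomially many queries in $m$ and $1/\varepsilon$ suffice, and deterministic methods need more than $m/4$ at accuracy of order $1/\log m$.

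**Keywords:** Strong vector equilibrium problem, projection algorithm, query complexity, Dvoretzky dimension, Banach lattice.

**2020 MSC:** 49J40, 90C29, 90C60, 46B07.

## 1. Introduction

Let $X$ be a closed convex subset of a real Hilbert space $H$, let $Z\ne\{0\}$ be a real Banach space ordered by a closed convex cone $C$, and let $f:X\times X\to Z$. The strong vector equilibrium problem asks for $\bar x\in X$ with
$$f(\bar x,y)\in C,\quad\forall y\in X. \tag{SVEP}$$
For $Z=\mathbb R$ and $C=\mathbb R_+$ this is the equilibrium problem of Blum and Oettli [3]. The associated Minty problem asks for $x^*\in X$ with
$$f(y,x^*)\in -C,\quad\forall y\in X. \tag{MP}$$

In 2003, Iusem and Sosa [9] solved scalar problems by treating MP as a convex feasibility problem. Cheng and Liu [4] in 2009, and Wang and Li [18] in 2015, carried this idea over to weak and strong vector problems by scalarization. Viscosity and extragradient methods appear in [16] and [8]. In 2017, Huang, Wang and Mao [7] gave a projection algorithm for SVEP which allows $C$ to have empty interior, their motivating examples being $\ell^p$ and $L^p$. They assume that $X$ is compact or finite-dimensional and that $f$ has a directedness property. Each of their iterations maximizes $f(\cdot,x)$ globally in the vector order, up to a tolerance.

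These convergence theorems do not say how much work an approximate solution requires. Such bounds are known for neighboring problems. Scalar Lipschitz variational inequalities with a Minty solution are solvable in polynomial time [1]. A common minimizer of finitely many convex functions with known optimal values can be approximated at a rate independent of their number [11]. One may therefore hope for a general algorithm for SVEP whose cost does not depend on the cone. We know of no earlier lower bound for SVEP in terms of its cone.

We show that no such first-order algorithm exists, and we identify what controls the cost. Suppose that $f$ is Lipschitz and $C$-convex in $y$, with bounded subgradients, and that MP is solvable. Normalize these bounds and the diameter of $X$ to $1$. The task is to find $x$ with $\operatorname{dist}(f(x,y),C)\le\varepsilon$ for all $y$. A query returns a whole vector $f(x,y)$ and a whole subgradient operator. Let $k(Z)$ be the largest dimension of a subspace of $Z$ that is Euclidean up to a factor $2$.

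1. **Cones with interior** (Theorems 4.3 and 5.1). If $Z$ carries an order unit norm and $\varepsilon\le1/200$, the optimal number of queries lies between $\frac1{16}\exp(k(Z)/32)$ and $\exp(c\,k(Z)\varepsilon^{-4})$. At fixed accuracy it is thus $m^{\Theta(1)}$ for $\mathbb R^m_+$, $\exp\Theta(m)$ for the Lorentz cone in $\mathbb R^{m+1}$, and $\exp\Theta(n)$ for positive semidefinite $n\times n$ matrices.

2. **Banach lattices** (Theorems 4.3 and 5.7, Corollary 5.6). The number of queries is finite for every $\varepsilon$ if and only if $\dim Z<\infty$. In infinite dimension it is already infinite for $\varepsilon=1/200$. In dimension $m$ it is $O(m^7\varepsilon^{-6})$, and for deterministic methods it exceeds $m/4$ when $\varepsilon\le 1/(44\log_2 4m)$.

The upper bounds are attained by a deterministic projection algorithm that needs no monotonicity, compactness or directedness. The lower bounds already hold for solvable nonsmooth convex-concave saddle problems on compact sets. Except for the bound $m/4$, they also hold for randomized methods.

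Both directions pass through one auxiliary problem, that of testing whether a $C$-convex map takes its values in $C$. The projection step follows Iusem and Sosa [9] and Konnov [10]. The oracle model and the use of resisting oracles come from Nemirovsky and Yudin [13]. The difficulty of telling a ball from a smaller convex body is familiar from volume computation [2]. The new ingredients are a branching test whose size is governed by $k(Z)$, a way to hide the solution of a monotone SVEP behind a failure of positivity, and the use of maximal functions to conceal that failure when $C$ has no interior.

## 2. Preliminaries

We write $\|\cdot\|_2$ for Hilbert norms, $\|\cdot\|$ for the norm of $Z$ and for operator norms, and $P_X$ for the metric projection onto $X$. The letter $c$ denotes positive absolute constants, and $a\le b$ means $b-a\in C$. Put
$$K=\{\xi\in Z^*:\|\xi\|\le1,\ \xi\ge0\text{ on }C\}.$$
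By separation,
$$d_C(z):=\operatorname{dist}(z,C)=\max_{\xi\in K}\,(-\xi(z)).\tag{2.1}$$
Thus $d_C$ is $1$-Lipschitz, and $a\le b$ implies $d_C(a)\ge d_C(b)$.

**Definition 2.1.**

(i) The cone $C$ is *normal with constant $\nu$* if $\|z\|\le\nu\max\{d_C(z),d_C(-z)\}$ for all $z\in Z$.

(ii) $Z$ is an *order unit space* if there is $e\in C$ with $\|z\|=\min\{t\ge0:-te\le z\le te\}$ for all $z\in Z$.

**Remark 2.2.** If $0\le a\le b$ implies $\|a\|\le\beta\|b\|$, which is the usual form of normality, then (i) holds with $\nu=2\beta+1$. Indeed, $z+a\ge0$ and $-z+b\ge0$ give $0\le z+a\le a+b$.

In a Banach lattice $d_C(z)=\|z^-\|$, so one can take $\nu=2$. In an order unit space $d_C(z)=\min\{t\ge0:z+te\in C\}$, so one can take $\nu=1$. Every normal cone with an interior point $e$ makes $Z$ an order unit space under an equivalent norm.

**Definition 2.3.** The *Dvoretzky dimension* $k(Z)$ is the supremum of the integers $d$ for which some linear map $T:\mathbb R^d\to Z$ satisfies
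$$\tfrac12\|u\|_2\le\|Tu\|\le\|u\|_2,\quad\forall u\in\mathbb R^d.\tag{2.2}$$

In the next lemma, $\gamma$ is a standard Gaussian vector in $\mathbb R^d$.

**Lemma 2.4** ([5, 6, 15]).

(i) (Dvoretzky) *If $\dim Z=\infty$, then $k(Z)=\infty$.*

(ii) (Milman) *If $T:\mathbb R^d\to Z$ is linear and $\|T\|\le1$, then $\mathbb E\|T\gamma\|\le c\sqrt{k(Z)}$.*

(iii) (Sudakov) *A $\rho$-separated subset of a bounded set $S\subset\mathbb R^d$ has at most $\exp\big(c\rho^{-2}(\mathbb E\sup_{a\in S}\langle a,\gamma\rangle)^2\big)$ points.*

(iv) (Dvoretzky–Rogers) *If $\dim Z=m<\infty$, there is a linear map $T:\mathbb R^m\to Z$ with $\|T\|\le1$ such that every subspace of $\mathbb R^m$ of dimension at least $m/2$ contains a unit vector $v$ with $\|Tv\|\ge1/2$.*

**Lemma 2.5** (Krivine [12]). *For every infinite-dimensional Banach lattice there is $p\in[1,\infty]$ with the following property. For all $\kappa>1$ and all $n$, there are pairwise disjoint positive vectors $z_1,\dots,z_n$ with*
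$$\kappa^{-1}\|a\|_p\le\Big\|\sum_{j=1}^n a_jz_j\Big\|\le\|a\|_p,\quad\forall a\in\mathbb R^n.\tag{2.3}$$

**Lemma 2.6.** *Let $\dim Z<\infty$, let $T:H\to Z$ be linear with $\|T\|\le1$, and let $\rho>0$. Then $T^*K$ contains a $\rho$-net with at most $\exp(c\,k(Z)\rho^{-2})$ points.*

*Proof.* Let $\gamma$ be a standard Gaussian vector in the finite-dimensional range of $T^*$. By Lemma 2.4 (ii),
$$\mathbb E\sup_{\xi\in K}\langle T^*\xi,\gamma\rangle\le\mathbb E\|T\gamma\|\le c\sqrt{k(Z)}.$$
Apply Lemma 2.4 (iii) to a maximal $\rho$-separated subset of $T^*K$. □

## 3. Auxiliary problem

We first fix the model. We then introduce the positivity test, solve it, and show how a difficult test produces a difficult SVEP.

A *problem* consists of a Hilbert space $H$, a nonempty closed convex set $X\subset H$ of diameter at most $1$, a bifunction $f:X\times X\to Z$, and linear operators $G(x,y):H\to Z$. We require the following for all $x,x',y,y'\in X$:

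(A1) $f(x,x)=0$;

(A2) $\|f(x,y)-f(x',y')\|\le\|x-x'\|_2+\|y-y'\|_2$;

(A3) $f(x,y')\ge f(x,y)+G(x,y)(y'-y)$ and $\|G(x,y)\|\le1$;

(A4) MP has a solution.

By (A3), $f(x,\cdot)$ is $C$-convex. As usual, the choice of subgradients is part of the problem. A problem with diameter $D$ and constant $L$ in (A2) and (A3) is reduced to this form by scaling, which divides errors by $LD$.

A problem is *skew* if $f(x,y)+f(y,x)=0$ for all $x,y$. Skew problems are in particular $C$-monotone, that is, $f(x,y)+f(y,x)\in-C$.

We measure the error by the merit function (compare [17])
$$r(x)=\sup_{y\in X}d_C(f(x,y)),$$
and call $x$ an *$\varepsilon$-solution* if $r(x)\le\varepsilon$. In an order unit space this is the customary requirement that $f(x,y)+\varepsilon e\in C$ for all $y$. Since $r$ is $1$-Lipschitz and vanishes on solutions, our lower bounds also apply to the distance from the solution set.

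**Definition 3.1.** A *deterministic method with $N$ queries* knows $Z,C,H,X$ and $\varepsilon$. It adaptively chooses $N$ pairs $(x,y)\in X\times X$, receives $f(x,y)$ and $G(x,y)$ for each, and outputs a point of $X$. All other computation is free. A *randomized method* is a random choice of a deterministic one.

- $N^+(\varepsilon)$ is the least $N$ for which some deterministic method finds an $\varepsilon$-solution of every problem.
- $N^-(\varepsilon)$ is the least $N$ for which some randomized method finds an $\varepsilon$-solution with probability at least $1/2$ on every skew problem with $\dim H<\infty$.

Either number is $\infty$ if there is no such $N$. Clearly $N^-(\varepsilon)\le N^+(\varepsilon)$.

Our auxiliary problem is the following *positivity test*. Given $x\in X$ and $0<\alpha\le\varepsilon\le1$, find a finite set $Y\subset X$ such that
$$r(x)>\varepsilon\ \Longrightarrow\ \max_{y\in Y}d_C(f(x,y))\ge\alpha.\tag{PT}$$

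By (2.1), one could minimize $\xi f(x,\cdot)$ for every $\xi\in K$. The next proof runs all these minimizations together, and lets two functionals share a trajectory for as long as their subgradients are close.

**Theorem 3.2.** *In each of the following cases, PT can be solved by querying only the pairs $(x,y)$ with $y\in Y$.*

(i) *$\dim Z<\infty$, $\alpha=\varepsilon/2$ and $|Y|\le\exp(c\,k(Z)\varepsilon^{-4})$.*

(ii) *$Z$ is an $m$-dimensional Banach lattice, $\alpha=\varepsilon/(2m)$ and $|Y|\le m\lceil16m^2/\varepsilon^2\rceil$.*

*Proof.* (i) Put $\rho=\varepsilon/4$ and $D=\lceil\rho^{-2}\rceil$. We build a tree with root $x$. At a node $y$, query $(x,y)$ and choose a $\rho$-net of $G(x,y)^*K$ as in Lemma 2.6. The children of $y$ are the points $P_X(y-\rho a)$ with $a$ in this net. Let $Y$ consist of the nodes of depth less than $D$. Then
$$|Y|\le D\exp(c\,k(Z)\rho^{-2}D),$$
which gives the stated bound.

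Suppose that $r(x)>\varepsilon$. Choose $\bar y\in X$ and $\xi\in K$ with $\xi f(x,\bar y)<-\varepsilon$. The tree has a branch $y_0=x,\ y_{i+1}=P_X(y_i-\rho a_i)$ along which $\|a_i-G(x,y_i)^*\xi\|_2\le\rho$. Since $\|a_i\|_2\le1$,
$$\|y_{i+1}-\bar y\|_2^2\le\|y_i-\bar y\|_2^2-2\rho\langle a_i,y_i-\bar y\rangle+\rho^2.$$
Summing over $i<D$, we find an index $i$ with
$$\langle a_i,y_i-\bar y\rangle\le\frac1{2\rho D}+\frac\rho2\le\rho.$$
For this index, (A3) gives
$$\xi f(x,y_i)\le\xi f(x,\bar y)+\langle G(x,y_i)^*\xi,y_i-\bar y\rangle<-\varepsilon+2\rho=-\varepsilon/2.$$

(ii) Identify $Z$ with $\mathbb R^m$, ordered by coordinates, so that the unit vectors have norm $1$. The coordinate functionals $\xi_1,\dots,\xi_m$ belong to $K$, and $d_C(z)\le\sum_j z_j^-$. Hence $r(x)>\varepsilon$ implies $\xi_jf(x,\bar y)<-\varepsilon/m$ for some $j$ and $\bar y$. For each $j$, generate the single branch with $a_i=G(x,y_i)^*\xi_j$, using $\varepsilon/m$ in place of $\varepsilon$. The estimate in (i) applies. □

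We now turn to the opposite direction.

**Definition 3.3.** Let $\theta>0$. A *$\theta$-decoy on $\mathbb R^d$* is a pair of $1$-Lipschitz maps $g,b:\mathbb R^d\to Z$ vanishing at $0$, together with linear operators $\partial g(u)$ and $\partial b(u)$ of norm at most $1$, such that:

(i) $g(u')\ge g(u)+\partial g(u)(u'-u)$ for all $u,u'$, and likewise for $b$;

(ii) $g(u)\in C$ for all $u$;

(iii) $d_C(b(v))\ge\theta$ for some unit vector $v$.

A point $u$ is *silent* if $g(u)=b(u)$ and $\partial g(u)=\partial b(u)$.

Given a $\theta$-decoy, put $q=\lceil16/\theta\rceil$. Let $X$ be the product of the unit ball of $\mathbb R^d$ and the standard simplex of $\mathbb R^q$, and write $x=(u,s)$ and $x'=(u',s')$. For $\sigma\in\{1,\dots,q\}$, define
$$\Phi_\sigma(u,s)=(1-s_\sigma)b(u)+s_\sigma g(u),\qquad f_\sigma(x,x')=\Phi_\sigma(u',s)-\Phi_\sigma(u,s'),$$
$$G_\sigma(x,x')(h,t)=\big[(1-s_\sigma)\partial b(u')+s_\sigma\partial g(u')\big]h-t_\sigma\big(g(u)-b(u)\big).$$
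Define also the *reference problem*
$$f_0(x,x')=g(u')-g(u),\qquad G_0(x,x')(h,t)=\partial g(u')h.$$

These bifunctions are skew. Since $\|g(u)-b(u)\|\le2$ on the ball, they satisfy (A1)–(A3) with constant $\sqrt5$. The diameter of $X$ is at most $\sqrt6$. If $e_\sigma$ is the $\sigma$-th vertex of the simplex, then
$$f_\sigma((0,e_\sigma),x')=f_0((0,e_\sigma),x')=g(u')\in C.$$
By skewness, (A4) holds as well. After scaling, which divides errors by $\sqrt{30}$, we therefore have skew problems on a set that depends only on $d$ and $\theta$.

A run with $N$ queries involves $2N$ points of $\mathbb R^d$, namely $u$ and $u'$ for each query. We call the run *silent* if all these points are silent.

**Theorem 3.4.** *Suppose that the run of a deterministic method on the reference problem is silent. Then, for at least three quarters of the indices $\sigma$, its output on the scaled problem $f_\sigma$ has error greater than $\theta/11$.*

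*Proof.* If $u$ and $u'$ are silent, then $f_\sigma(x,x')=f_0(x,x')$ and $G_\sigma(x,x')=G_0(x,x')$. Thus the method makes the same queries and returns the same point $x=(u,s)$ for every $\sigma$.

Fewer than $4/\theta\le q/4$ indices satisfy $s_\sigma>\theta/4$. Let $\sigma$ be any other index, and take $v$ from Definition 3.3 (iii). Then
$$f_\sigma(x,(v,e_\sigma))=b(v)+s_\sigma\big(g(v)-b(v)\big)-g(u).$$
Since $g(u)\in C$, the distance from this vector to $C$ is at least $\theta-2s_\sigma\ge\theta/2$. Finally, $2\sqrt{30}<11$. □

**Corollary 3.5.** *Suppose there is a finitely supported distribution of $\theta$-decoys on $\mathbb R^d$ under which every deterministic method with $N$ queries has a silent reference run with probability at least $3/4$. Then $N^-(\varepsilon)>N$ for all $\varepsilon\le\theta/11$.*

*Proof.* Choose $\sigma$ uniformly and independently of the decoy. By Theorem 3.4, every deterministic method fails with probability at least $9/16$. By averaging, every randomized method fails with probability at least $9/16$ on some fixed problem. □

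## 4. Algorithm and its convergence

Fix $0<\alpha\le\varepsilon\le1$ and a procedure that solves PT. Put $\tau=\alpha^2/4$.

**Algorithm 4.1.**

*Step 0.* Choose $x_0\in X$ and set $n=0$.

*Step 1.* Solve PT at $x_n$, obtaining $Y_n$. If $d_C(f(x_n,y))<\alpha$ for all $y\in Y_n$, stop and return $x_n$.

*Step 2.* Choose $y_n\in Y_n$ and $\xi_n\in K$ with $\xi_nf(x_n,y_n)\le-\alpha$.

*Step 3.* Compute
$$w_n=x_n+\tfrac\alpha2(y_n-x_n),\qquad a_n=G(w_n,x_n)^*\xi_n,\qquad x_{n+1}=P_X(x_n-\tau a_n).$$

*Step 4.* Increase $n$ by one and go to Step 1.

Step 2 is possible by (2.1).

**Lemma 4.2.** *If $x^*$ solves MP, then each execution of Step 3 gives*
$$\|x_{n+1}-x^*\|_2^2\le\|x_n-x^*\|_2^2-\tau^2.$$

*Proof.* By (A2), $\xi_nf(w_n,y_n)\le-\alpha/2$. Convexity of $\xi_nf(w_n,\cdot)$ yields
$$0=\xi_nf(w_n,w_n)\le\big(1-\tfrac\alpha2\big)\xi_nf(w_n,x_n)-\tfrac{\alpha^2}4,$$
so $\xi_nf(w_n,x_n)\ge\tau$. By MP and (A3),
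$$0\ge\xi_nf(w_n,x^*)\ge\tau+\langle a_n,x^*-x_n\rangle.$$
Since $P_X$ is nonexpansive and $\|a_n\|_2\le1$, it follows that
$$\|x_{n+1}-x^*\|_2^2\le\|x_n-x^*\|_2^2-2\tau^2+\tau^2.\qquad\square$$

**Theorem 4.3.** *Under (A1)–(A4), Algorithm 4.1 returns an $\varepsilon$-solution after at most $16\alpha^{-4}$ updates. Consequently, for $0<\varepsilon\le1$:*

(i) *for every closed convex cone in a finite-dimensional space $Z$,*
$$N^+(\varepsilon)\le\exp(c\,k(Z)\varepsilon^{-4});$$

(ii) *for every $m$-dimensional Banach lattice,*
$$N^+(\varepsilon)\le c\,m^7\varepsilon^{-6}.$$

*Proof.* Since $\|x_0-x^*\|_2\le1$, Lemma 4.2 allows at most $\tau^{-2}$ updates. At termination, PT gives $r(x_n)\le\varepsilon$. Each pass uses at most $|Y_n|+1$ queries, so both bounds follow from Theorem 3.2. □

**Remark 4.4.** Theorem 4.3 needs neither the compactness and directedness assumptions of [7, Theorem 4.4] nor its global subproblems. In exchange, it assumes Lipschitz data and returns an approximate solution, and its query bounds require $\dim Z<\infty$. The next section shows that this last restriction is necessary for both order unit spaces and Banach lattices.

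## 5. Lower bounds

As a subgradient of $\|\cdot\|_2$ we always use $\hat u=u/\|u\|_2$, with $\hat0=0$.

**Theorem 5.1.** *Let $Z$ be an order unit space and $0<\varepsilon\le1/200$. Then*
$$\tfrac1{16}\exp\big(k(Z)/32\big)\le N^-(\varepsilon)\le N^+(\varepsilon)\le\exp\big(c\,k(Z)\varepsilon^{-4}\big).$$
*In particular, $N^-(\varepsilon)$ and $N^+(\varepsilon)$ are finite if and only if $\dim Z<\infty$.*

*Proof.* By Theorem 4.3 and Lemma 2.4 (i), only the first inequality remains. Let $T:\mathbb R^d\to Z$ satisfy (2.2). Choose $v$ uniformly from $\{\pm d^{-1/2}\}^d$, and put
$$S_v=\{w:\|w\|_2\le1,\ |\langle w,v\rangle|\le\tfrac14\},\qquad h_v(u)=\max_{w\in S_v}\langle w,u\rangle.$$
Define
$$g(u)=\tfrac12\big(Tu+\|u\|_2\,e\big),\qquad b(u)=\tfrac12\big(Tu+h_v(u)\,e\big).$$
As a subgradient of $h_v$ at $u$, take $\hat u$ if $\hat u\in S_v$, and any maximizer otherwise. This defines $\partial g$ and $\partial b$, and $u$ is silent whenever $|\langle\hat u,v\rangle|\le1/4$.

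We have $g(u)\in C$ because $\|Tu\|\le\|u\|_2$. Also $h_v(\pm v)=1/4$, and one of $d_C(\pm Tv)$ is at least $1/2$ by Remark 2.2. Hence $(g,b)$ is a $\frac18$-decoy.

The reference problem does not depend on $v$, so neither do the $2N$ points of a deterministic reference run. By Hoeffding's inequality, each of them fails to be silent with probability at most $2\exp(-d/32)$. If $N\le\frac1{16}\exp(d/32)$, the run is therefore silent with probability at least $3/4$. Apply Corollary 3.5 and take the supremum over $d$. □

Let $C_p^m=\{(t,z)\in\mathbb R\times\mathbb R^m:t\ge\|z\|_p\}$. Its order unit norm for $e=(1,0)$ is $|t|+\|z\|_p$, and $C_2^m$ is the Lorentz cone.

**Corollary 5.2.** *Fix $0<\varepsilon\le1/200$. As the dimension grows, both $N^-(\varepsilon)$ and $N^+(\varepsilon)$ have the following orders, with constants depending on $\varepsilon$ and $p$.*

| Cone, with its standard order unit norm | Order of $k(Z)$ | Queries |
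|---|---|---|
| $\mathbb R^m_+$ | $\log m$ | $m^{\Theta(1)}$ |
| $C_p^m$, $2<p<\infty$ | $m^{2/p}$ | $\exp\Theta(m^{2/p})$ |
| $C_p^m$, $1\le p\le2$ | $m$ | $\exp\Theta(m)$ |
| Positive semidefinite $n\times n$ matrices | $n$ | $\exp\Theta(n)$ |

*Proof.* The Dvoretzky dimensions of $\ell_p^m$ and of the $n\times n$ matrices with the operator norm are computed in [6]. Adding one dimension changes $k$ by at most one. The symmetric matrices contain $\ell_2^{n-1}$ isometrically, in the off-diagonal entries of the first row and column. Now apply Theorem 5.1. □

**Remark 5.3.** For $C_p^m$ with $2<p<\infty$, no fixed list of linear scalarizations can replace the branching test. Consider positive functionals $(1,a_1),\dots,(1,a_n)$, where $\|a_i\|_{p'}\le1$ and $p'=p/(p-1)$. By Maurey's lemma [14], the convex hull of the $a_i$ is covered by $n^{\beta}$ balls of $\ell_{p'}^m$ of radius $1/4$, with $\beta$ depending only on $p$.

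If $n<2^{m/\beta}$, comparison of volumes shows that this hull does not contain the ball of radius $1/2$ about $0$. So some $z$ with $\|z\|_p=1$ satisfies $\langle a_i,z\rangle\ge-1/2$ for all $i$. On $[0,1]^2$ consider the skew bifunction
$$f((u,s),(u',s'))=\big((1-s)u'-(1-s')u\big)\,(\tfrac12,z).$$
The point $(0,1)$ solves SVEP. The point $(0,0)$ solves all $n$ scalarized problems exactly, but its error is $1/2$, or $1/6$ after scaling. Thus a fixed list must have size exponential in $m$, whereas Algorithm 4.1 uses $\exp O(m^{2/p})$ queries at fixed accuracy.

We next treat cones that may have empty interior, where the term $\|u\|_2\,e$ is no longer available. We use coordinatewise maxima $g=\max_i\ell_i$ of finitely many coordinatewise convex maps. In each coordinate, $\partial g(u)$ is taken from the *least* index attaining the maximum. Then Definition 3.3 (i) holds, and coordinatewise
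$$|g(u)-g(u')|\le\max_i|\ell_i(u)-\ell_i(u')|,\qquad|\partial g(u)h|\le\max_i|\partial\ell_i(u)h|.\tag{5.1}$$

**Lemma 5.4.** *Let $1\le p\le4$, let $\Omega=\{-1,1\}^M$ carry the uniform probability, and let $B_0\supset\dots\supset B_R$ be subsets of $\{1,\dots,M\}$. Then*
$$\Big\|\max_i\Big|\sum_{j\in B_i}h_j\omega_j\Big|\Big\|_{L^p(\Omega)}\le2\|h\|_2,\quad\forall h\in\mathbb R^M.$$

*Proof.* Read from $i=R$ down to $i=0$, the sums form a martingale. Its last term has fourth moment at most $3\|h\|_2^4$. Doob's inequality in $L^4$ gives the constant $\frac43\,3^{1/4}<2$. □

**Theorem 5.5.** *Let $C$ be normal with constant $\nu$. Suppose there are $p\in[1,\infty]$ and $\kappa\ge1$ such that, for every $n$, some $z_1,\dots,z_n\in C$ satisfy (2.3). Then $N^-(\varepsilon)=\infty$ for all $\varepsilon\le1/(66\kappa\nu)$.*

*Proof.* Fix $N\ge1$, and put $R=2N$ and $\eta=1/(2\kappa\nu)\le1/2$. The proof has three steps.

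(I) *Reduction to $\ell_p^n$.* Let $E$ be a lattice isometric copy of some $\ell_p^n$. By hypothesis, there is a positive linear map $A:E\to Z$ with $\kappa^{-1}\|z\|_E\le\|Az\|\le\|z\|_E$. We shall construct random maps $g,b:\mathbb R^M\to E$ with the following properties.

(a) They vanish at $0$ and are coordinatewise convex. Their Lipschitz constants and subgradient norms are at most $3$, and $g\ge0$.

(b) Some unit vector $v$ satisfies $d_C(Ab(v))\ge\eta$.

(c) Any deterministic procedure that evaluates $(g,\partial g)$ adaptively at $R$ points meets only silent points with probability at least $3/4$.

Then $(Ag/3,Ab/3)$ is an $(\eta/3)$-decoy, and Corollary 3.5 gives $N^-(\varepsilon)>N$ for $\varepsilon\le\eta/33$. As $N$ is arbitrary, this proves the theorem.

(II) *The case $4\le p\le\infty$.* Let $E=\ell_p^M$ and $\mu=\eta M^{-1/4}$, so that $\|\mu\mathbf 1\|_p\le\eta$. Put
$$g(u)=\max\{u+\mu\|u\|_2\mathbf 1,\ 0\}.$$
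Choose $j$ uniformly from $\{1,\dots,M\}$. Let $b$ agree with $g$ except in coordinate $j$, where $b_j(u)=u_j+\mu\|u\|_2$.

Property (a) follows from (5.1). Since $Ae_j\in C$, normality gives $d_C(-Ae_j)\ge2\eta$. As $b(-e_j)=-e_j+\mu\mathbf 1$, we obtain (b).

A point $u$ is silent unless $u_j<-\mu\|u\|_2$, and for fixed $u$ at most $\mu^{-2}$ indices satisfy this inequality. Since $g$ does not depend on $j$, the probability of meeting a point that is not silent is at most $R/(\eta^2\sqrt M)$. So (c) holds for large $M$.

(III) *The case $1\le p<4$.* Put $\lambda=\eta/(R+1)$. Choose integers $M=M_0>M_1>\dots>M_R=1$ with
$$\sqrt{M_{i-1}}\ge4RM_i/\lambda,\quad 1\le i\le R.$$
Let $B_0=\{1,\dots,M\}$. For $1\le i\le R$, let $B_i$ be a uniformly random subset of $B_{i-1}$ of size $M_i$, and let $B_{R+1}=\emptyset$. In $E=L^p(\{-1,1\}^M)$, define
$$\ell_i(u)(\omega)=\sum_{j\in B_i}u_j\omega_j+(R+1-i)\lambda\|u\|_2,\quad0\le i\le R+1,$$
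$$g=\max_{0\le i\le R+1}\ell_i,\qquad b=\max_{0\le i\le R}\ell_i.$$

Since $\ell_{R+1}=0$, we have $g\ge0$. The bounds in (a) follow from (5.1) and Lemma 5.4. If $B_R=\{j\}$, then $b(\pm e_j)=\pm\omega_j+\eta\mathbf 1$. By normality, one of $d_C(\pm A\omega_j)$ is at least $2\eta$. This proves (b).

To prove (c), call $u$ *$i$-small* if $\sum_{j\in B_i}|u_j|\le\lambda\|u\|_2$, where $1\le i\le R$. For such $u$ and every $l>i$,
$$\ell_l(u)-\ell_i(u)=-\sum_{j\in B_i\setminus B_l}u_j\omega_j-(l-i)\lambda\|u\|_2\le0.$$
In every coordinate, the least maximizing index is therefore at most $i$. Hence $u$ is silent, and $g(u)$ and $\partial g(u)$ are determined by $u$ and $B_0,\dots,B_i$.

Let $u^1,\dots,u^R$ be the evaluated points. Let $\mathcal E_i$ be the event that $u^l$ is $l$-small for all $1\le l\le i$. By induction, $\mathcal E_{i-1}$ is determined by $B_0,\dots,B_{i-1}$, and on this event so is $u^i$. Thus, on $\mathcal E_{i-1}$,
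$$\mathbb E\Big[\sum_{j\in B_i}|u^i_j|\ \Big|\ B_0,\dots,B_{i-1}\Big]=\frac{M_i}{M_{i-1}}\sum_{j\in B_{i-1}}|u^i_j|\le\frac{M_i}{\sqrt{M_{i-1}}}\|u^i\|_2\le\frac{\lambda\|u^i\|_2}{4R}.$$
The point $0$ is always $i$-small, so Markov's inequality gives $\mathbb P(\mathcal E_{i-1}\setminus\mathcal E_i)\le1/(4R)$. It follows that $\mathbb P(\mathcal E_R)\ge3/4$, which is (c). □

**Corollary 5.6.** *For a Banach lattice $Z$ with its positive cone, the following are equivalent:*

(i) $\dim Z<\infty$;

(ii) $N^+(\varepsilon)<\infty$ *for every* $\varepsilon>0$;

(iii) $N^-(1/200)<\infty$.

*In particular, $N^-(1/200)=\infty$ for $\ell^p$ and $L^p[0,1]$, $1\le p\le\infty$.*

*Proof.* Theorem 4.3 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is clear. If $\dim Z=\infty$, Lemma 2.5 allows us to apply Theorem 5.5 with $\kappa=3/2$ and $\nu=2$, so (iii) fails. □

The same conclusion $N^-(1/200)=\infty$ holds for the positive cone of the self-adjoint part of each Schatten class on $\ell^2$. There one uses diagonal operators, with $\kappa=1$ and $\nu=3$.

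Our last theorem shows that the bound in Theorem 4.3 (ii) must grow with $m$, whatever the lattice norm.

**Theorem 5.7.** *Let $Z$ be an $m$-dimensional Banach lattice and let $\varepsilon\le1/(44\log_24m)$. Then $N^+(\varepsilon)>m/4$, even if only skew problems are considered.*

*Proof.* Put $N=\lfloor m/4\rfloor$, $R=2N$, $\Lambda=\log_24m$ and $\theta=1/(4\Lambda)$. Take $T$ from Lemma 2.4 (iv), and fix a deterministic method with $N$ queries. We construct a $\theta$-decoy on $\mathbb R^m$ during its reference run.

Let $u^1,\dots,u^R$ be the points of the run. Let $P_i$ be the orthogonal projection onto $\{u^1,\dots,u^i\}^\perp$, with $P_0=I$ and $P_{R+1}=0$. Put
$$\ell_i=TP_i/\Lambda,\qquad g=\max_{0\le i\le R+1}\ell_i,\qquad b=\max_{0\le i\le R}\ell_i.$$
We have $\ell_l(u^i)=0$ for all $l\ge i$. So the answer at $u^i$ depends only on $u^1,\dots,u^i$, which makes the construction consistent, and every $u^i$ is silent.

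Clearly $g\ge0$. The range of $P_R$ has dimension at least $m/2$, so it contains a unit vector $v$ with $\|Tv\|\ge1/2$. Since $b(\pm v)=\pm Tv/\Lambda$, one of $d_C(b(\pm v))$ is at least $\theta$.

By (5.1), it remains to prove that
$$\big\|\max_i|TP_ih|\big\|\le\Lambda\|h\|_2,\quad\forall h\in\mathbb R^m.\tag{5.2}$$
We use the dyadic argument of Rademacher and Menshov. Put $J=\lceil\log_2(R+1)\rceil$. Let $h_i=(P_i-P_{i+1})h$ for $0\le i\le R$, and $h_i=0$ for $R<i<2^J$. These vectors are orthogonal, and $P_ih=\sum_{l\ge i}h_l$.

Every tail of $\{0,\dots,2^J-1\}$ is a disjoint union of dyadic intervals, with at most one interval of each of the $J+1$ lengths. Fix a length, and for each dyadic interval $I$ of that length put $h_I=\sum_{i\in I}h_i$. With independent random signs $\omega_I$, Jensen's inequality gives, coordinatewise,
$$\max_I|Th_I|\le\mathbb E\Big|T\sum_I\omega_Ih_I\Big|.$$
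The right side has norm at most $\|h\|_2$, because $\|\sum_I\omega_Ih_I\|_2=\|h\|_2$. Since $R+1\le m$, we have $J+1\le\Lambda$, and summing over the lengths proves (5.2).

Thus $(g,b)$ is a $\theta$-decoy, and Theorem 3.4 completes the proof. □

**Remark 5.8.**

(i) The lower bounds are not inherited from vector minimization in general. Let $f(x,y)=g(y)-g(x)$ take values in $L^1$, and let $x^*$ be a solution. Then $r(x)=\int g(x)-\int g(x^*)$, so the scalar subgradient method needs only $O(\varepsilon^{-2})$ queries. The same bound holds for the Lorentz cone, using the functional $(t,z)\mapsto t$. For saddle problems, the cost becomes infinite in the first case and exponential in the dimension in the second.

(ii) The constructions use nonsmoothness in $y$. If $f(x,\cdot)$ is affine and $G$ is its derivative, one query reveals the whole of $f(x,\cdot)$. Algorithm 4.1 then needs $O(\varepsilon^{-4})$ queries for every cone.

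(iii) Corollary 5.6 is consistent with the convergence theorem of [7]. That theorem has an additional directedness hypothesis, uses global subproblems, and asserts no rate.

(iv) We do not claim that the powers of $\varepsilon$ and $m$ in Theorem 4.3 are optimal. Cones that meet the hypotheses of neither Theorem 5.1 nor Theorem 5.5, even after equivalent renorming, are not classified here.
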